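# An Exact Conic Relaxation, of Size Independent of the Exponents, for Exponential and Signomial Optimization Problems with a Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a function built from polynomials, exponentials, logarithms and real powers, subject to constraints of the same kind. The only assumption is that the minimum is attained. From iterated Jacobian determinants we construct moment relaxations over the semidefinite cone and the operator relative entropy cone. We prove that they are exact from a finite order on, and that this order does not depend on the coefficients or on the real exponents. No compactness, convexity, constraint qualification or genericity is needed. In particular, a polynomial or signomial program with a minimizer is solved by one convex program whose size depends on the numbers of variables, terms and constraints, but not on the degrees. Semidefinite programs with rational data cannot do this. We also show that the functions definable in the real exponential field are precisely the value functions of such conic programs with affinely varying linear equations. The proof gives no explicit bound on the order.

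## 1. Introduction

The subject of this paper is the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h_1(x)=\dots=h_{m_1}(x)=0,\quad g_1(x)\ge0,\dots,g_{m_2}(x)\ge0, \tag{1.1}
$$

where $f,h_i,g_j$ belong to

$$
\mathcal E_d=\operatorname{span}\{x^\alpha e^{\beta\cdot x}:\ \alpha\in\mathbb N^n,\ \beta\in\mathbb Z^n,\ \|\alpha\|_1+\|\beta\|_1\le d\}.
$$

We write $S$ for the feasible set and $f_{min}$ for the infimum, and we call $(n,d,m_1,m_2)$ the *format*.

Any formula made of arithmetic operations, $\exp$, $\log$ and real powers can be brought to this form by adding variables. One replaces $1/q$ by $z$ with $zq=1$, $\log q$ by $z$ with $e^z=q$, $e^q$ by $e^z$ with $z=q$, and $q^\alpha$ by $e^{\alpha\log q}$. This preserves attainment of the minimum. It also turns real exponents into coefficients, so they do not affect the format.

For polynomial data, Lasserre [20] introduced a hierarchy of semidefinite programming (SDP) relaxations. Building on gradient and KKT relaxations [27, 8], Nie [25] added minors of the Jacobian to the constraints. He proved that the hierarchy then becomes exact at a finite order, provided the constraints are nonsingular and the minimum is attained. He asked how to treat singularities and how large the order must be. Singular polynomial problems were later treated in [15, 1, 23]. Bounds on the order were given by Hua and Qu [17] under a condition at infinity, and by Mai [22] for Fritz John relaxations. These bounds grow with the degree. For SDP such growth is unavoidable, even when the number of terms is fixed (Example 5.1).

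Less is known for transcendental data. For signomials, Chandrasekaran and Shah [5] and Dressler and Murray [9] gave relative entropy hierarchies that converge asymptotically on compact sets. The template method [2] approximates transcendental functions by semialgebraic ones. Choi, Nie, Tang and Zhong [6] gave sufficient conditions for tightness when the objective is a weighted sum of logarithms of polynomials. Certificates for polynomials in D-finite functions are studied in [30]. We know of no published convex relaxation that is exact for general problems (1.1), or for general signomial programs.

**Contributions.** We construct a hierarchy of finite-dimensional convex programs over the semidefinite cone and the operator relative entropy cone. Their data are polynomials in the coefficients of (1.1). We prove the following.

- For each format, one member of the hierarchy has value $f_{min}$ for *every* instance that attains its minimum. Each of its optimal solutions yields global minimizers (Theorem 2.3).
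- For polynomial and signomial programs that attain their minimum, the size of this program is independent of the exponents (Corollary 2.4).
- Every function definable in the real exponential field is the value function of such a program (Theorem 4.2). This covers finite infima that are not attained, by a construction that is not explicit.

The entropy cone imposes the Taylor inequalities of the logarithm at all base points at once. Hence the transcendental solutions need not be known in advance. The cone does not impose products of these inequalities, so we cannot assume that the formal exponential seen by the relaxation is increasing. The main step, Lemma 3.5, shows that this does no harm at a nondegenerate solution of a square system. Iterated Jacobians make some minimizer a solution of this kind.

Section 2 describes the relaxation and states the results, and Section 3 proves them. Section 4 gives variations, Section 5 examples, and Section 6 open issues. The appendix states the results that we quote.

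**Notations.** The ring spanned by all $x^\alpha e^{\beta\cdot x}$ with $\beta\in\mathbb Q^n$ is $\mathcal E$. The Taylor polynomials of degree $k$ of $e^t$ and $\log(1+t)$ at $0$ are $T_k(t)$ and $\Lambda_k(t)$. The norm $\|\cdot\|$ is the maximum norm. In an ordered field containing $\mathbb R$, an element is *finite* if its absolute value is below some real number, and *infinite* otherwise. It is *infinitesimal* if its absolute value is below every positive real number.

## 2. Construction of the exact Jacobian conic relaxation

We first restrict (1.1) to a finite set containing a minimizer. Then we describe the probability measures on that set by conic constraints.

### 2.1 Iterated Jacobians

For a finite list $\mathcal F$ of members of $\mathcal E_d$, put

$$
Z(\mathcal F)=\{u\in\mathbb R^n:\ \text{the vectors }\nabla q(u)\text{ with }q\in\mathcal F,\ q(u)=0\text{ span }\mathbb R^n\}.
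$$

By Theorem A.4, the cardinality of $Z(\mathcal F)$ has a finite bound $\kappa\ge1$ that depends only on $n$, $d$ and the length of $\mathcal F$. A point $x$ lies in $Z(\mathcal F)$ if and only if there are vectors $w_q\in\mathbb R^n$ with

$$
q(x)\,w_q=0\quad(q\in\mathcal F),\qquad \sum_{q\in\mathcal F}\nabla q(x)\,w_q^T-I_n=0. \tag{2.1}
$$

Let $\varphi_1,\varphi_2,\ldots\in\mathcal E[w]$ be the entries of the left-hand sides.

The lists that we use are defined recursively. The list $\mathcal F_0$ consists of

$$
f,\ h_1,\dots,h_{m_1},\ g_1,\dots,g_{m_2},\ x^Tx,\ x_1,\dots,x_n .
$$

The list $\mathcal F_{r+1}$ is obtained by appending to $\mathcal F_r$ all determinants

$$
\det[\nabla q_1\ \cdots\ \nabla q_n],\qquad q_1,\dots,q_n\in\mathcal F_r .
$$

The length of $\mathcal F_r$ and the degrees of its members are bounded in terms of $r$ and the format.

**Theorem 2.1.** *For each format there is an integer $r$ such that $Z(\mathcal F_r)$ contains a global minimizer of (1.1) whenever the minimum is attained.*

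### 2.2 The exact conic relaxation

For real symmetric matrices of a common size, the *operator relative entropy cone* is

$$
\mathcal C=\operatorname{closure}\{(A,B,C):\ A,B\succ0,\ \ C\preceq A^{1/2}\log(A^{-1/2}BA^{-1/2})A^{1/2}\}.
$$

It is convex and has an explicit self-concordant barrier [13]. For $1\times1$ matrices it is the usual exponential cone. We denote its dual by $\mathcal C^*$.

Let $\Theta_N$ be the set of vectors in $\mathbb Q^n$ whose entries have the form $i/j$ with $|i|\le N$ and $1\le j\le N$. Let $\mathbf m_N$ be the column of all monomials $x^\alpha w^\gamma e^{\beta\cdot x}$ with $\|\alpha\|_1+\|\gamma\|_1\le N$ and $\beta\in\Theta_N$, and let $V_N$ be their span. For a linear functional $L$ on $\mathcal E[w]$, define the localizing matrix

$$
L_q^{(N)}=L(q\,\mathbf m_N\mathbf m_N^T).
$$

The relaxation of order $N$ attached to a list $\mathcal F$ is

$$
\begin{aligned}
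f_N^{(1)}=\inf\ & L(f)\\
\text{s.t. }& L(1)=1,\quad L_{h_i}^{(N)}=0,\quad L_{\varphi_j}^{(N)}=0,\quad L_{g_l}^{(N)}\succeq0\quad\text{for all }i,j,l,\\
&\big(L_1^{(N)},\ L_{e^{\beta\cdot x}}^{(N)},\ L_{\beta\cdot x}^{(N)}\big)\in\mathcal C\quad\text{for all }\beta\in\Theta_N .
\end{aligned} \tag{2.2}
$$

Its variables are the finitely many values of $L$ on monomials that occur in it. No exponential or logarithm has to be evaluated to write it down.

Let $Q^{(N)}$ be the convex cone of all functions

$$
\mathbf m_N^T\Big(\sum_i h_iH_i+\sum_j\varphi_jH_j'+\sum_l g_lG_l+\sum_{\beta\in\Theta_N}\big(A_\beta+e^{\beta\cdot x}B_\beta+(\beta\cdot x)C_\beta\big)\Big)\mathbf m_N,
$$

where $H_i,H_j'$ are symmetric, $G_l\succeq0$ and $(A_\beta,B_\beta,C_\beta)\in\mathcal C^*$. The conic dual of (2.2) is

$$
f_N^{(2)}=\sup\{\gamma:\ f-\gamma\in Q^{(N)}\}. \tag{2.3}
$$

Let $f^*$ be the minimum of $f$ on $S\cap Z(\mathcal F)$, with $f^*=+\infty$ if this set is empty. We have $(A,e^tA,tA)\in\mathcal C$ for all $A\succeq0$ and real $t$. So evaluation at a solution of (2.1) with $x\in S$ is feasible for (2.2), and

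$$
f_N^{(2)}\le f_N^{(1)}\le f^*. \tag{2.4}
$$

**Theorem 2.2.** *For all $n,d,m$ there is an integer $N^*$ with the following property. Let $f,h_i,g_j\in\mathcal E_d$, let $\mathcal F$ be a list of $m$ members of $\mathcal E_d$, and let $N\ge N^*$. Then:*

*(a) every feasible $L$ of (2.2) agrees on $\mathcal E_{d+2\kappa}$ with a probability measure on $S\cap Z(\mathcal F)$;*

*(b) $f_N^{(1)}=f_N^{(2)}=f^*$.*

Applying this to the list of Theorem 2.1, with $d$ enlarged so that $\mathcal F_r\subset\mathcal E_d$, gives the main result.

**Theorem 2.3.** *For each format there are integers $r$ and $N^*$ such that, for every problem (1.1) of that format whose minimum is attained, the relaxations attached to $\mathcal F_r$ satisfy*

$$
f_N^{(1)}=f_N^{(2)}=f_{min}\qquad\text{for all }N\ge N^*.
$$

*For these $N$, (2.2) has an optimal solution. Each optimal solution agrees, on the polynomials in $x$ of degree at most $2\kappa$, with a probability measure on at most $\kappa$ global minimizers.*

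For a measure with at most $\kappa$ atoms, the moment matrices of orders $\kappa-1$ and $\kappa$ have the same rank. The method of [16] therefore extracts minimizers, even when (1.1) has infinitely many.

**Corollary 2.4.** *Take a signomial program on $\mathbb R_{>0}^n$ with arbitrary real exponents, or a polynomial program on $\mathbb R^n$. Suppose that it has $m$ constraints, involves $t$ monomials, and attains its minimum. Then its minimum is the value of a program (2.2) whose size depends only on $n,m,t$. This program has rational data if the coefficients and exponents are rational.*

*Proof.* Let $x^{\alpha_1},\dots,x^{\alpha_t}$ be the monomials. Introduce variables $u\in\mathbb R^n$, $z\in\mathbb R^t$ and the equations $z_j=\alpha_j\cdot u$. For signomials, replace $x^{\alpha_j}$ by $e^{z_j}$.

For polynomials, also introduce $\sigma\in\mathbb R^n$ with $\sigma_i^3=\sigma_i$, and substitute $x_i=\sigma_ie^{u_i}$. Then $x^{\alpha_j}=\sigma^{\alpha_j'}e^{z_j}$ for a suitable $\alpha_j'\in\{0,1,2\}^n$.

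In both cases the new problem attains the same minimum, and its format depends only on $n,m,t$. ∎

## 3. Proof of exactness

We prove Theorem 2.2 through five lemmas, and then prove Theorem 2.1. For $k\ge0$ put

$$
R_k(t)=\Lambda_{2k+1}(e^t-1)-t .
$$

Thus $R_0(t)=e^t-1-t$. The first lemma rests on the integral representation of the logarithm that is also used in [13, 14].

**Lemma 3.1.** *Let $\beta\in\Theta_N$ and suppose $qe^{j\beta\cdot x}\in V_N$ for $0\le j\le k$. Then $q^2\in Q^{(N)}$, and $q^2R_k(\beta\cdot x-a)\in Q^{(N)}$ for every $a\in\mathbb R$.*

*Proof.* The first claim holds because $A\succeq0$ on $\mathcal C$.

For $A,B\succ0$ and $D=e^{-a}B-A$, we have

$$
A^{1/2}\log(A^{-1/2}BA^{-1/2})A^{1/2}-aA=D-\int_0^1\lambda\,D(A+\lambda D)^{-1}D\,d\lambda .
$$

Recall that $-b^TH^{-1}b\le z^THz-2z^Tb$ when $H\succ0$. Hence, for any vector $\mathbf q$ and any continuous path of vectors $\mathbf z_\lambda$, the linear form

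$$
(A,B,C)\mapsto \mathbf q^T(D-C+aA)\mathbf q+\int_0^1\lambda\big(\mathbf z_\lambda^T(A+\lambda D)\mathbf z_\lambda-2\mathbf z_\lambda^TD\mathbf q\big)d\lambda \tag{3.1}
$$

belongs to $\mathcal C^*$.

Put $t=\beta\cdot x-a$ and $\theta=e^t-1$. Let $\mathbf q$ and $\mathbf z_\lambda$ be the coefficient vectors of $q$ and $q\theta\sum_{j<k}(-\lambda\theta)^j$. Substitute $A=\mathbf m_N\mathbf m_N^T$, $B=e^{\beta\cdot x}A$ and $C=(\beta\cdot x)A$ in (3.1). The result is a member of $Q^{(N)}$, and it equals

$$
q^2\Big(\int_0^1\theta\sum_{j=0}^{2k}(-\lambda\theta)^j\,d\lambda-t\Big)=q^2R_k(t). \qquad∎
$$

The next lemma obtains a point from a quadratic module. The point need not satisfy the inequalities in the module, but it respects bounds on absolute values. The argument comes from the Bröcker–Prestel theory of semiorderings; see [24].

**Lemma 3.2.** *Let $Q$ be a quadratic module in a commutative $\mathbb R$-algebra $\mathcal A$. Suppose $p\in\mathcal A$ and $-p^{2k}\notin Q$ for all $k\ge1$. Then there is a ring homomorphism $\pi$ from $\mathcal A$ to a real closed field such that $\pi(p)\ne0$ and*

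$$
|\pi(u)|\le(1+\epsilon)\,\pi(b)\quad\text{for all real }\epsilon>0 \tag{3.2}
$$

*whenever $b$ is a sum of squares and $b\pm u\in Q$.*

*Proof.* The ideal $I=Q\cap-Q$ contains no power of $p$. Choose a prime $\mathfrak p$ minimal over $I$ with $p\notin\mathfrak p$.

Suppose $q_1,q_2\in Q$ and $q_1+q_2\in\mathfrak p$. By minimality, $c^2(q_1+q_2)^k\in I$ for some $c\notin\mathfrak p$ and some odd $k$. Every term of the binomial expansion lies in $Q$, so every term lies in $I$. Hence $q_1\in\mathfrak p$.

It follows that $Q$ generates a proper quadratic module in the fraction field $F$ of $\mathcal A/\mathfrak p$. By Theorem A.6, it extends to a quadratic module $P$ with $P\cup-P=F$ and $P\cap-P=\{0\}$.

Let $\mathfrak i$ be the set of $\theta\in F$ with $\epsilon\pm\theta\in P$ for all real $\epsilon>0$. Consider the identities

$$
2\epsilon(\epsilon^2-\theta^2)=(\epsilon+\theta)^2(\epsilon-\theta)+(\epsilon-\theta)^2(\epsilon+\theta),\qquad
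\epsilon-\theta^2\psi^2=\epsilon(1-\psi^2)+\psi^2(\epsilon-\theta^2).
$$

By induction they give $\epsilon-(\theta_1\cdots\theta_j)^2\in P$ for all $\theta_i\in\mathfrak i$, $j\ge1$ and $\epsilon>0$. Expanding the product and taking $\epsilon=2^{-k}$, we get $\prod_{i=1}^k(1-\theta_i^2)\in P$.

So the elements $1-\theta^2$ with $\theta\in\mathfrak i$ generate a proper preordering, which extends to an ordering of $F$. Since $\mathfrak i$ is closed under real multiples, its members are infinitesimal in this ordering. Let $\pi$ be the natural map to the real closure.

Let $b,u$ be as in the statement. If $\pi(b)=0$, then $\pi(u)\in P\cap-P=\{0\}$. Otherwise $\theta=\pi(u)/\pi(b)$ satisfies $1\pm\theta\in P$. Then $c=\sup\{c'\in\mathbb R:\theta-c'\in P\}$ lies in $[-1,1]$, and $\theta-c\in\mathfrak i$. This gives (3.2). ∎

From now on, a *model* is an elementary extension of $\mathbb R_{an}$. The appendix explains this notion, the definable closure $M\langle u\rangle$, its rank, and the valuation $v$. The following lemma is Ax's argument [3] in this setting.

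**Lemma 3.3.** *Let $M$ be a model and $U=M\langle u_1,\dots,u_m\rangle$. Suppose that the $u_i$ are infinitesimal and that no nontrivial integer combination of them lies in $M$. Put $y_i=e^{u_i}$. Then the Kähler differentials $\omega_i=dy_i/y_i-du_i\in\Omega_{U/M}$ are linearly independent over $U$.*

*Proof.* Let $b$ be a definably independent tuple with $U=M\langle b\rangle$. Each element of $U$ is $g(b)$ for an $M$-definable function $g$ that is $C^1$ on an open cell containing $b$. The rules $D_j(g(b))=\partial_jg(b)$ define derivations of $U$. Their common kernel is $M$: if $\nabla g(b)=0$, then $\nabla g$ vanishes on an $M$-definable open cell containing $b$, and $g$ is constant there.

By the chain rule, $D_jy_i=y_iD_ju_i$. Hence the Lie derivative along $D_j$, which sends $p\,dq$ to $D_jp\,dq+p\,d(D_jq)$, annihilates each $\omega_i$.

Suppose there is a relation $\sum c_i\omega_i=0$. Take one with the fewest nonzero coefficients, one of which equals $1$. The Lie derivatives give shorter relations $\sum(D_jc_i)\omega_i=0$. Therefore all $c_i$ lie in $M$.

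Write $c=\sum_l\gamma_l\beta_l$, with $\gamma_l\in M$ linearly independent over $\mathbb Q$ and $\beta_l\in\mathbb Z^m\setminus\{0\}$. Then

$$
\sum_l\gamma_l\,\frac{d(y^{\beta_l})}{y^{\beta_l}}=d(c\cdot u).
$$

By Theorem A.3, $y^{\beta_1}$ is algebraic over $M$, so it lies in $M$. Its logarithm $\beta_1\cdot u$ then lies in $M$, a contradiction. ∎

Let $M$ be a model, $K\supseteq M$ a real closed field, $\xi\in K^n$ and $\eta\in K_{>0}^n$. For $\beta\in\mathbb Q^n$ and $a\in M$ such that $e^a$ is defined, put

$$
t=\beta\cdot\xi-a,\qquad s=e^{-a}\eta^\beta .
$$

The relaxation will provide two properties:

- **(T1)** If $t$ is infinitesimal, then $|s-T_k(t)|\le|t|^k$ for all $k\ge1$.
- **(T2)** $|t|\le2(s+s^{-1})$.

Taylor inequalities as axioms for exponential fields go back to Dahn and Wolter [7]. Kovalyov [19] showed that they prove the true universal statements in which a single variable is exponentiated. The next proof applies Ax's argument in a residue field and lifts points from that field. Berarducci and Gallinaro [4] use both devices for definably complete exponential fields.

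**Lemma 3.4.** *Suppose that $\xi$ is infinitesimal and that (T1) holds for all $\beta\in\mathbb Z^n$ and all infinitesimal $a\in M$. Then the ordered field $K$ embeds over $M$ into a model $U\succeq M$ in which $\eta_i=e^{\xi_i}$ for all $i$.*

*Proof.* Put $z=(\xi,\eta)$. By (T1), $z$ lies in the box

$$
\Pi=\{(x,y):|x_i|\le\tfrac12,\ |y_i-1|\le\tfrac12\}.
$$

On $\Pi$ define $\delta_i(x,y)=\log y_i-x_i$. The map $\delta$ is $3$-Lipschitz. By compactness and quantifier elimination for real closed fields, the lemma is equivalent to the following statement.

$(*)$ Every semialgebraic set $Y\subseteq\Pi$ over $M$ that contains $z$ has a point in $M^{2n}$ at which $\delta=0$.

To prove $(*)$ for a set $Y$ with parameters $b$, we may replace $M$ by $\mathbb R\langle b\rangle$ and then $K$ by the real closure of $M(z)$. By Theorem A.1, the value group of $K$ now has finite dimension over $\mathbb Q$. So $K$ has finitely many convex subrings. We prove the lemma for all $K$ with finitely many convex subrings, by induction on their number. If there is only one, then $K=M=\mathbb R$, $\xi=0$ and $\eta=(1,\dots,1)$, and we are done.

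*Step 1: the residue field.* Let $O$ be the largest proper convex subring of $K$, with maximal ideal $\mathfrak m$. If $0<\tau\in\mathfrak m$, the convex hull of $\mathbb Z[1/\tau]$ is all of $K$. Hence $\tau^k\to0$ in $K$.

By Theorem A.2, there are a model $\bar M\preceq M$ and a real closed field $\bar K\supseteq\bar M$ with

$$
O\cap M=\bar M\oplus(\mathfrak m\cap M),\qquad O=\bar K\oplus\mathfrak m .
$$

Denote the projection $O\to\bar K$ by a bar. It is a ring homomorphism that preserves $\le$. So $\bar z$ satisfies the hypotheses over $\bar M$. The field $\bar K$ has fewer convex subrings than $K$, so the lemma and $(*)$ hold for $\bar z$ over $\bar M$.

The lemma is invariant under a change of basis of $\mathbb Z^n$. We may therefore assume that

$$
\{\beta\in\mathbb Z^n:\beta\cdot\bar\xi\in\bar M\}=\{0\}^m\times\mathbb Z^{n-m}.
$$

Put $a_i=\bar\xi_i\in\bar M$ for $i>m$, and $\delta'=(\delta_1,\dots,\delta_m)$.

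*Step 2: a submersion.* Let $c$ be a transcendence basis of $\bar M(\bar z)$ over $\bar M$, possibly empty. Then $\bar z=\phi(c)$ for a $C^1$ semialgebraic map $\phi:W\to\Pi$ over $\bar M$, where $W$ is open and contains $c$.

The Jacobian of $\delta'\circ\phi$ has semialgebraic entries. At $c$, its rows are the coordinates of the forms $d\bar\eta_i/\bar\eta_i-d\bar\xi_i$, $i\le m$, in the basis $dc_j$. By the induction hypothesis and Lemma 3.3, these rows are independent. After shrinking $W$, the map $\delta'\circ\phi$ is a submersion.

*Step 3: closed subsets of $Y$.* Choose $0<\tau\in\mathfrak m$ with $\|z-\bar z\|\le\tau$. There are two cases.

- If $M\cap\mathfrak m\ne\{0\}$, we can take for $\tau$ a high root of a positive element of $M\cap\mathfrak m$. Put $M'=M$.
- Otherwise $\bar M=M$, and $\tau$ is below every positive element of $M$. Let $M'=M\langle\tau\rangle$ be the model generated by such an element.

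In both cases the real closure $F$ of $M(\tau)$ is an ordered subfield of both $K$ and $M'$, and the bar maps $O\cap F$ into $\bar M$. Moreover $\tau^k\to0$ in $M'$; in the second case this follows from Theorem A.1.

Let $Y$ be as in $(*)$. After shrinking it, we may assume that it is cut out of $\Pi$ by polynomial equations and strict inequalities $G_j>0$. Choose $k_0$ with $G_j(z)\ge\tau^{k_0}$ for all $j$. Replacing the strict inequalities by $G_j\ge\tau^{k_0}$ gives a closed bounded set $Y'\subseteq Y$ over $F$.

Fix $k\ge1$, and let $Y_k$ be the subset of $Y'$ where

$$
|x_i-a_i|\le\tau,\qquad |e^{-a_i}y_i-T_k(x_i-a_i)|\le\tau^k\qquad(i>m).
$$

By (T1), $z\in Y_k$. By Taylor's formula, $|\delta_i|\le4\tau^k$ for $i>m$ at every $M'$-point of $Y_k$.

*Step 4: a zero of $\delta'$ in $Y_k$.* The set of $c'\in W$ such that $\phi(c')$ is within distance $\tau$ of a point of $Y_k$ is semialgebraic over $F$ and contains $c$. On this set choose a semialgebraic map $\zeta$ over $F$ with

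$$
\zeta(c')\in Y_k,\qquad\|\zeta(c')-\phi(c')\|\le\tau .
$$

A nonzero polynomial $P$ over $F$ can be scaled by a positive factor so that its largest coefficient has absolute value $1$. Then $\bar P$ is a nonzero polynomial over $\bar M$. So $\bar P(c)\ne0$, and $P(c)$ has the same sign as $\bar P(c)$.

In particular, no nonzero polynomial over $F$ vanishes at $c$. By cell decomposition, there are finitely many scaled polynomials $P_j$, positive at $c$, such that $\zeta$ is defined and continuous where all $P_j$ are positive.

Apply $(*)$ for $\bar z$ to the image under $\phi$ of $\{c'\in W:\text{all }\bar P_j(c')>0\}$. We get an $\bar M$-point $c_0\in W$ with $\delta(\phi(c_0))=0$ and all $\bar P_j(c_0)>0$. By Step 2 and the implicit function theorem in $\bar M$, there are $0<\rho\in\bar M$ and a continuous definable map $\gamma:[-\rho,\rho]^m\to W$ with

$$
\delta'\circ\phi\circ\gamma=\mathrm{id},\qquad\|\gamma-c_0\|\le1,\qquad\bar P_j\circ\gamma\ge\rho .
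$$

These properties persist in $M'$. The coefficients of $P_j-\bar P_j$ are smaller in absolute value than every positive element of $\bar M$. Hence $P_j\circ\gamma>0$ in $M'$.

So $\Psi=\delta'\circ\zeta\circ\gamma$ is continuous on the cube, and $\|\Psi(u)-u\|\le3\tau<\rho$. Brouwer's theorem, applied in $M'$ to $u\mapsto u-\Psi(u)$, gives a zero of $\Psi$. (If $m=0$, the cube is a single point.) Thus $Y_k$ has an $M'$-point at which $\delta'=0$.

The minimum of $\|\delta\|$ on the $M'$-points of $Y'$ is attained, and we have shown that it is at most $4\tau^k$ for every $k$. So it is zero. Since $Y'\subseteq Y$ and $M\preceq M'$, statement $(*)$ follows. ∎

We now come to the main step. Property (T2) does not distinguish $e^t$ from $e^{-t}$ when $t$ is infinite. Nevertheless, nondegenerate systems acquire no new solutions. The comparison of rank with value group follows Wilkie [29].

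**Lemma 3.5.** *Let $M$ be an ultrapower of $\mathbb R$, with its exponential. Suppose (T1) and (T2) hold for all $\beta\in\mathbb Q^n$ and $a\in M$. Suppose $P_1,\dots,P_n\in M[x,y^{\pm1}]$ vanish at $(\xi,\eta)$, and the matrix*

$$
\Big(\frac{\partial P_i}{\partial x_j}+y_j\frac{\partial P_i}{\partial y_j}\Big)_{i,j} \tag{3.3}
$$

*is invertible there. Then $\xi\in M^n$ and $\eta_i=e^{\xi_i}$ for all $i$.*

*Proof.* The vectors $\beta\in\mathbb Q^n$ such that $\beta\cdot\xi-a$ is finite for some $a\in M$ form a subspace. For such $\beta$ we can make $\beta\cdot\xi-a$ infinitesimal, because $\mathbb R\subseteq M$.

Let $\beta_1,\dots,\beta_n$ be a basis of $\mathbb Z^n$ and $a_i\in M$. The change of coordinates $(x_i,y_i)\mapsto(\beta_i\cdot x-a_i,\ e^{-a_i}y^{\beta_i})$ preserves the hypotheses and the conclusion. So we may assume that $\xi_{m+1},\dots,\xi_n$ are infinitesimal and that

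$$
\beta\cdot\xi-a\ \text{ is infinite for all }a\in M\text{ and all nonzero }\beta\in\mathbb Q^m. \tag{3.4}
$$

Here $\mathbb Q^m$ is the span of the first $m$ coordinate vectors.

Apply Lemma 3.4 to the last $n-m$ coordinates. We may then assume that $K$ lies in a model $U\succeq M$ and that $\eta_i=e^{\xi_i}$ for $i>m$. Let $K'=M\langle\xi,\eta\rangle$, the definable closure in the language of $\mathbb R_{an}$.

Substitute $y_i=e^{x_i}$ for $i>m$ in $P_1,\dots,P_n$, on the range $|x_i|<1$. This gives $n$ functions of $n+m$ variables, definable over $M$. They vanish at $(\xi,\eta_1,\dots,\eta_m)$. Their Jacobian has rank $n$ there, because (3.3) is the product of this Jacobian with another matrix. So the point lies in an $M$-definable set of dimension $m$, and

$$
\operatorname{rk}(K'|M)\le m. \tag{3.5}
$$

If $m=0$, then $K'=M$ and the lemma is proved. Suppose $m\ge1$.

Every positive element of $M$ has the form $e^{-a}$. By (T2) and (3.4), $v(e^{-a}\eta^\beta)\ne0$ for all $a\in M$ and all nonzero $\beta\in\mathbb Q^m$. So $v(\eta_1),\dots,v(\eta_m)$ are linearly independent over $\mathbb Q$ modulo $v(M)$. Theorem A.1 and (3.5) give

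$$
v(K')=v(M)\oplus\mathbb Qv(\eta_1)\oplus\dots\oplus\mathbb Qv(\eta_m). \tag{3.6}
$$

Let $u\in K'\setminus M$. Then $\operatorname{rk}(K'|M\langle u\rangle)\le m-1$, so (3.6) forces $v(M\langle u\rangle)\ne v(M)$. By Theorem A.1 there is $a\in M$ with $v(u-a)\notin v(M)$. For every $a'\in M$ we then have

$$
v(u-a')=\min\{v(u-a),\,v(a-a')\}\le v(u-a). \tag{3.7}
$$

Let $\Sigma$ be the set of values $v(\beta\cdot\xi-a)$ that lie outside $v(M)$, where $0\ne\beta\in\mathbb Q^m$ and $a\in M$. We have just seen that $\Sigma$ is nonempty. Elements with distinct values outside $v(M)$ are linearly independent over $\mathbb Q$ modulo $M$. So $\Sigma$ has at most $m$ members. Let $\gamma$ be the largest. By (3.4), $\gamma<0$.

By (3.6), $\gamma=v(s)$ for some $s=e^{-a}\eta^\beta$ with $0\ne\beta\in\mathbb Q^m$. Property (T2) for $(\beta/2,a/2)$ reads

$$
|\beta\cdot\xi-a|\le4(s^{1/2}+s^{-1/2}).
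$$

Hence $v(\beta\cdot\xi-a)\ge\gamma/2>\gamma$. Applying (3.7) to $u=\beta\cdot\xi$ gives a member of $\Sigma$ larger than $\gamma$. This contradiction shows that $m=0$. ∎

These lemmas give a certificate whose order depends neither on $\epsilon$ nor on the coefficients. It plays the role of Theorem 3.4 in [25].

**Theorem 3.6.** *For all $n,d,d',m$ there is an integer $N_0$ with the following property. If $\mathcal F$ is a list of $m$ members of $\mathcal E_d$ and $p\in\mathcal E_{d'}$ vanishes on $Z(\mathcal F)$, then*

$$
p+\epsilon\in Q^{(N)}\qquad\text{for all }\epsilon>0\text{ and }N\ge N_0 .
$$

*Proof.* We may omit the constraints $h_i,g_j$, since they only enlarge $Q^{(N)}$. Suppose there are counterexamples $(\mathcal F^\nu,p_\nu,\epsilon_\nu,N_\nu)$, $\nu\in\mathbb N$, with $N_\nu\to\infty$.

Let $M$ be the ultrapower of $\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$, and let $\mathcal A=M\otimes_{\mathbb R}\mathcal E[w]$. The sequences of coefficients define a list $\mathcal F$, its functions $\varphi_j$, and an element $p$ in $\mathcal A$. Let $Q\subseteq\mathcal A$ be the quadratic module generated by the $\pm\varphi_j$ and all

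$$
R_k(\beta\cdot x-a),\qquad k\ge0,\ \beta\in\mathbb Q^n,\ a\in M .
$$

*Case 1: $-p^{2k}\in Q$ for some $k\ge1$.* This membership is an identity with finitely many terms. By Łoś's theorem, an identity with the same monomials and with real coefficients and base points holds for infinitely many $\nu$. When such a $\nu$ is large, Lemma 3.1 gives $-p_\nu^{2k}\in Q^{(N_\nu)}$, and $1,p_\nu,\dots,p_\nu^k\in V_{N_\nu}$.

As in [26], the univariate polynomial $\epsilon_\nu+X+\lambda X^{2k}$ is a sum of squares for large $\lambda>0$. Hence

$$
p_\nu+\epsilon_\nu=(\epsilon_\nu+p_\nu+\lambda p_\nu^{2k})-\lambda p_\nu^{2k}\in Q^{(N_\nu)},
$$

a contradiction.

*Case 2: $-p^{2k}\notin Q$ for all $k\ge1$.* Let $\pi:\mathcal A\to K$ be given by Lemma 3.2. It embeds the real closed field $M$ in $K$. Put $\xi_i=\pi(x_i)$ and $\eta_i=\pi(e^{x_i})$. Each $e^{\beta\cdot x}$ is a unit and a square, so $\pi(e^{\beta\cdot x})=\eta^\beta>0$.

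We check (T1) and (T2). Fix $\ell=\beta\cdot x-a$, so that $t=\pi(\ell)$ and $s=\pi(e^\ell)$. The sum of squares $b=e^\ell+e^{-\ell}$ satisfies

$$
b\mp\ell=R_0(\pm\ell)+1+e^{\mp\ell}\in Q .
$$

So (3.2) gives (T2).

Now let $t$ be infinitesimal. For real $\epsilon>0$ and either sign, $b=e^{\pm\ell}+\epsilon+\ell^2/\epsilon$ is a sum of squares, and

$$
b-1=R_0(\pm\ell)+(\epsilon\pm\ell+\ell^2/\epsilon)\in Q .
$$

By (3.2), $1\le(1+\epsilon)(s^{\pm1}+\epsilon+t^2/\epsilon)$. Since $\epsilon$ is arbitrary, $s-1$ is infinitesimal.

The sum $R_k(\ell)+R_k(-\ell)$ is a real Laurent polynomial in $e^\ell$ with a zero of order at least $2k+2$ at $1$. Write it as $(e^\ell-1)^{2k+2}G(e^\ell)$. The sum of squares $b=(e^\ell-1)^{2k+2}(1+G(e^\ell)^2)$ satisfies $b\pm R_k(\ell)\in Q$. So (3.2) gives

$$
t=\Lambda_{2k+1}(s-1)+O\big((s-1)^{2k+2}\big),
$$

where $O(\cdot)$ denotes a multiple by a finite element. The case $k=0$ shows that $|s-1|\le2|t|$. Since $T_{2k+1}(\Lambda_{2k+1}(X))\equiv1+X$ modulo $X^{2k+2}$, we get $s=T_{2k+1}(t)+O(t^{2k+2})$. Hence $s-T_k(t)=O(t^{k+1})$, which implies (T1).

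Finally, (3.2) with $b=0$ gives $\pi(\varphi_j)=0$. By (2.1), there are $q_1,\dots,q_n\in\mathcal F$ with $\pi(q_i)=0$ such that the vectors $\pi(\nabla q_i)$ are independent. By Lemma 3.5, $\xi\in M^n$ and $\eta_i=e^{\xi_i}$. Thus $\xi$ is an $M$-point of $Z(\mathcal F)$ with $p(\xi)=\pi(p)\ne0$. By Łoś's theorem, some $p_\nu$ does not vanish on $Z(\mathcal F^\nu)$, a contradiction. ∎

*Proof of Theorem 2.2.* Let $N^*=\max\{N_0,\kappa\}$, where $N_0$ comes from Theorem 3.6 with $d'=d+2\kappa$. Put $Z=Z(\mathcal F)$. For $u\in Z$, choose a polynomial $\lambda_u$ of degree less than $\kappa$ that equals $1$ at $u$ and $0$ on the rest of $Z$.

(a) A feasible $L$ is nonnegative on $Q^{(N)}$. By Theorem 3.6, it annihilates every member of $\mathcal E_{d'}$ that vanishes on $Z$. For $p\in\mathcal E_{d'}$, one such member is $p-\sum_up(u)\lambda_u^2$. Hence

$$
L(p)=\sum_{u\in Z}\mu_u\,p(u),\qquad\mu_u=L(\lambda_u^2)\ge0 .
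$$

Taking $p=1$ gives $\sum\mu_u=1$. Taking $p=h_i\lambda_u^2$ and $p=g_j\lambda_u^2$ gives $\mu_uh_i(u)=0$ and $\mu_ug_j(u)\ge0$. So $\mu_u=0$ for $u\notin S$.

(b) Let $\gamma\le f^*$ be real. For each $u\in Z$ we choose a function $c_u$ among $1,\pm h_i,g_j$ and a number $\theta_u\ge0$ with $\theta_uc_u(u)=f(u)-\gamma$. If $f(u)\ge\gamma$, take $c_u=1$. Otherwise $u\notin S$, and we take a function that is negative at $u$.

Then $f-\gamma-\sum_u\theta_uc_u\lambda_u^2$ lies in $\mathcal E_{d'}$ and vanishes on $Z$. Theorem 3.6 gives $f-\gamma+\epsilon\in Q^{(N)}$ for all $\epsilon>0$. So $f_N^{(2)}\ge f^*$, and (2.4) finishes the proof. ∎

It remains to prove Theorem 2.1. The argument adapts Wilkie's desingularization of exponential varieties [29] to minimizers.

*Proof of Theorem 2.1.* Let $u$ be the lexicographic minimizer of $(f,\,x^Tx,\,x_1,\dots,x_n)$ on $S$. It exists because the minimizers of $f$ form a nonempty closed set.

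We construct integers $0=r_0\le r_1\le\dots\le r_n$, depending only on the format, such that $\mathcal F_{r_k}$ has $k$ members vanishing at $u$ with independent gradients. Then $r=r_n$ proves the theorem.

Suppose $q_1,\dots,q_k\in\mathcal F_{r_k}$ are such members and $k<n$. They define the germ $X$ of an analytic manifold at $u$. After renumbering, $x_{k+1},\dots,x_n$ are coordinates on $X$. For $j>k$, let $D_jp$ be obtained from

$$
\det[\nabla q_1\ \cdots\ \nabla q_k\ \ \nabla x_{k+1}\ \cdots\ \nabla x_n]
$$

by replacing $\nabla x_j$ with $\nabla p$. The vector fields $D_j$ form a frame of the tangent bundle of $X$. They map $\mathcal F_l$ into $\mathcal F_{l+1}$ for $l\ge r_k$.

We claim that some $p\in\mathcal F_{r_k+1}$ vanishes at $u$ but not identically on $X$. If a constraint function has this property, we are done. Otherwise $X\subseteq S$. Let $\psi$ be the first of $f,x^Tx,x_1,\dots,x_n$ that is not constant on $X$. Then $u$ minimizes $\psi$ on $X$. So all $D_j\psi$ vanish at $u$, and one of them does not vanish identically on $X$. This proves the claim.

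By analyticity, $D_{j_1}\cdots D_{j_l}p(u)\ne0$ for some sequence of indices. Take $l$ minimal; then $l\ge1$. The function $q_{k+1}=D_{j_2}\cdots D_{j_l}p$ vanishes at $u$, and its gradient there is independent of those of $q_1,\dots,q_k$.

To bound $l$, regard the coefficients $b$ of (1.1) as indeterminates. The ring $\mathbb R[b,x,e^{\pm x_1},\dots,e^{\pm x_n}]$ is Noetherian. So the ideal generated by $p$ and all its iterated derivatives is generated by those of length at most some $l_0$. Then $l\le l_0$ for every $b$ and $u$. There are finitely many choices of the list entries $q_1,\dots,q_k,p$ and of the coordinates. So one $l_0$ serves for all, and we take $r_{k+1}=r_k+1+l_0$. ∎

## 4. Some variations

### 4.1 A smaller version for a nondegenerate minimizer

Theorem 2.2 allows any list $\mathcal F$. At a nondegenerate minimizer, the first-level minors considered in [25] are enough.

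**Corollary 4.1.** *Suppose that at some global minimizer the active constraints have independent gradients, and the restriction of $f$ to their common zero set has a nonsingular Hessian. Let $\mathcal F$ consist of the $h_i$, the $g_j$, and the maximal minors of the matrices $[\nabla f\ \ \nabla h\ \ \nabla g_J]$ for all index sets $J$ with $m_1+|J|<n$. Then $f_N^{(1)}=f_N^{(2)}=f_{min}$ for all $N$ above a bound that depends only on the format.*

*Proof.* Let $q_1,\dots,q_k$ be the active constraints at the minimizer $u$, and define $D_j$ as in the last proof. Each $D_jf$ is one of the listed minors up to sign, and it vanishes at $u$. The matrix $(D_iD_jf(u))$ is the Hessian of the restriction in this frame. So the gradients of the $q_i$ and the $D_jf$ span $\mathbb R^n$, and $u\in Z(\mathcal F)$. Apply Theorem 2.2. ∎

### 4.2 Unattained infima and definable functions

By an *affine family of entropy programs* we mean

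$$
\inf\{c^Ty:\ A(b)\,y=a,\ \ Gy\in\mathcal D\},\qquad b\in\mathbb R^p. \tag{4.1}
$$

Here $a,c,G$ are fixed, $A(b)$ is affine in $b$, and $\mathcal D$ is a finite product of semidefinite cones and operator relative entropy cones.

**Theorem 4.2.** *Let $\Omega\subseteq\mathbb R^p$ and $\Phi:\Omega\to\mathbb R$. Then $\Phi$ is definable in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,\exp)$ if and only if some family (4.1) has value $\Phi(b)$ for $b\in\Omega$ and is infeasible for $b\notin\Omega$.*

*Proof.* By the spectral theorem, $\mathcal C$ is definable. This proves the "if" part.

Conversely, let $\Phi$ be definable. By Theorem A.5, its graph is the projection of a set $\{x\in\mathbb R^n:P(x)=0\}$, with $P\in\mathcal E_d$, to the first $p+1$ coordinates. Take the problem

$$
\min\ x_{p+1}\quad\text{s.t.}\quad P(x)=0,\quad x_i-b_i=0\ \ (i\le p).
$$

For $b\in\Omega$, every feasible point attains the minimum $\Phi(b)$. For $b\notin\Omega$, the problem is infeasible. By Theorems 2.2 and 2.3, one relaxation (2.2) has value $\Phi(b)$ in the first case and is infeasible in the second.

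The gradient of $x_i-b_i$ does not involve $b$, so no Jacobian determinant involves $b$. Thus $b$ enters only the linear equations of (2.2), and it does so affinely. ∎

The infimum of (1.1), on the set where it is finite, is a definable function of the coefficients. So for each format, one family (4.1) returns every finite infimum, attained or not. The same holds for min-max problems with such data. These families are less explicit than (2.2), since we do not construct $P$.

## 5. Examples

The first example shows how a fixed order handles all exponents, and why SDP cannot.

**Example 5.1.** For $\alpha>0$, minimize $u$ subject to $u^\alpha=2$ and $u\ge0$. In the form (1.1) this is

$$
\min\ e^{x_1}\quad\text{s.t.}\quad\alpha x_1-x_2=0,\quad e^{x_2}-2=0 .
$$

Let $L$ be feasible at order $N=2$. Put $t_1=x_1-(\log2)/\alpha$ and $t_2=x_2-\log2$.

Modulo the second constraint, $R_0(\pm t_2)=\mp t_2$. Lemma 3.1 gives $L(q^2t_2)=0$ for $q=1$ and $q=e^{t_1/2}$. By the first constraint, $L(t_1)=L(e^{t_1}t_1)=0$. Lemma 3.1 now gives

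$$
0\le L(R_0(t_1))=L(e^{t_1})-1,\qquad 0\le L(e^{t_1}R_0(-t_1))=1-L(e^{t_1}).
$$

Hence $L(e^{x_1})=2^{1/\alpha}$ for every $\alpha$.

For integer $\alpha$, this number has algebraic degree $\alpha$. The value of an SDP of fixed size is a semialgebraic function of its data, defined over $\mathbb Q$. For rational data its finite values therefore have bounded algebraic degree. So Corollary 2.4 fails if only semidefinite cones are allowed.

The next example has a singular feasible set.

**Example 5.2.** Minimize $x_1$ subject to

$$
h=(e^{x_1}-2)^3-(x_2-1)^2=0 .
$$

The minimizer $u=(\log2,1)$ is a cusp and is not a KKT point. The functions $\partial h/\partial x_2\in\mathcal F_1$ and $\partial^2h/\partial x_1^2\in\mathcal F_2$ vanish at $u$. Their gradients there are $(0,-2)$ and $(48,0)$. So $u\in Z(\mathcal F_2)$, and the hierarchy attached to $\mathcal F_2$ is exact at a finite order.

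The last example shows that Theorem 2.3 needs its assumption.

**Example 5.3.** Minimize $e^x$ on $\mathbb R$. Each set $Z(\mathcal F_r)$ is finite and contains $0$. By Theorem 2.2, the relaxations of high order have a positive value, while the infimum is $0$.

## 6. Some conclusions and discussions

Finite exactness of Jacobian relaxations extends from nonsingular polynomial problems to all problems with exponentials, logarithms and real powers that attain their minimum. The changes needed are to iterate the Jacobian and to use the matrix logarithm in the moment constraints. For polynomial problems, the resulting size depends on the number of terms and not on the degree. In this sense Corollary 2.4 is a convex counterpart of Khovanskii's fewnomial bound.

The main open issue is the value of $N^*$. The integer $r$ can be computed by ideal membership tests, but $N^*$ comes from an ultrapower, and we have no estimate for it. We also make no claim about running time. The programs are large, and their equality constraints generally rule out strict feasibility.

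We do not know whether semidefinite and scalar exponential cones would suffice for Theorem 4.2. It would also be useful to have an explicit construction for unattained infima.

## Appendix A. Some basics in model theory and real algebra

The structure $\mathbb R_{an}$ is the ordered real field together with the restrictions to $[-1,1]^k$ of all functions analytic near that cube. It is o-minimal and polynomially bounded; see [10, 12]. A *model* is an elementary extension of it. In a model, $\exp$ is defined on finite elements and $\log$ on $[\frac12,2]$.

First-order properties of definable families transfer from $\mathbb R$ to every model. These include the implicit function theorem, Brouwer's theorem, and attainment of minima on closed bounded sets. Cell decomposition and definable choice hold in models, and also for semialgebraic sets over real closed fields [10].

Let $M\preceq U$ be models and $u$ a finite tuple in $U$. The definable closure $M\langle u\rangle$ is a model. Its rank $\operatorname{rk}(M\langle u\rangle|M)$ is the least dimension of an $M$-definable set containing $u$. Rank is additive in towers.

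For an ordered field $K\supseteq\mathbb R$, we write $v$ for the valuation whose ring consists of the finite elements, and $v(K)$ for its value group. Infinite elements have negative values. A field extension of transcendence degree $k$ raises the rational rank of the value group by at most $k$.

**Theorem A.1** ([12, §3]). *Let $M\preceq U$ be models and $u\in U\setminus M$. Either $v(M\langle u\rangle)=v(M)$, or there is $a\in M$ with $v(u-a)\notin v(M)$ and $v(M\langle u\rangle)=v(M)+\mathbb Qv(u-a)$. Consequently, for finite tuples $u$,*

$$
\dim_{\mathbb Q}\,v(M\langle u\rangle)/v(M)\le\operatorname{rk}(M\langle u\rangle|M).
$$

**Theorem A.2** ([11]). *Let $O$ be a convex subring of a real closed field $K$, with maximal ideal $\mathfrak m$. Every maximal subfield $\bar K$ of $O$ is real closed and satisfies $O=\bar K\oplus\mathfrak m$. If $K$ is a model, this decomposition also holds for every $\bar K$ that is maximal among the elementary substructures of $K$ contained in $O$.*

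**Theorem A.3** ([28, Proposition 4]; see also [3]). *Let $M\subseteq U$ be fields of characteristic zero, and let $\gamma_1,\dots,\gamma_k\in M$ be linearly independent over $\mathbb Q$. Suppose $\sum\gamma_l\,dy_l/y_l=du$ in $\Omega_{U/M}$, with $u\in U$ and nonzero $y_l\in U$. Then $u$ and all $y_l$ are algebraic over $M$.*

**Theorem A.4** ([18]). *The number of nondegenerate common real zeros of $n$ members of $\mathcal E_d$ is bounded in terms of $n$ and $d$.*

**Theorem A.5** ([29]). *Every set definable with parameters in $\mathbb R_{\exp}$ is a coordinate projection of the real zero set of a member of $\mathcal E_d$, for some $n$ and $d$.*

A *quadratic module* in a ring contains $1$ and is closed under addition and under multiplication by squares. It is *proper* if it does not contain $-1$. It is a *preordering* if it is also closed under multiplication.

**Theorem A.6** (see [24]). *Let $F$ be a field of characteristic zero. Every proper quadratic module of $F$ lies in a quadratic module $P$ with $P\cup-P=F$ and $P\cap-P=\{0\}$. Every proper preordering of $F$ lies in the nonnegative cone of a field ordering.*
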